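# The Price of Greedy Control in ODE Car-Following Models

Claude

*Autonomous unpublished manuscript*

### Worst-Case Bounds for Mixed-Autonomy Bando–Follow-the-Leader Platoons

**Abstract.** Autonomous vehicles confined to a headway corridor may minimize the squared acceleration of the whole platoon or, greedily, only their own. We study the worst-case ratio of the resulting platoon costs over all leaders, horizons, corridors and vehicle orderings. The platoon starts in uniform flow, the autonomous vehicles obey a speed window, and the $N$ human drivers are charged for all time. Suppose that these drivers follow the nonlinear Bando–follow-the-leader model, satisfy the subcharacteristic condition, and have an optimal velocity function with nonzero curvature at the nominal headway. If the leader and the greedy vehicles stay within $\delta$ of the nominal speed, strictly inside the window, the ratio has order $\sqrt N+\delta N$ with one autonomous vehicle and $(\sqrt N+\delta N)^2$ with two or more. For linearized drivers we find the order in every stability regime. It is exponential in $N$ for string unstable drivers. The one-vehicle bound rests on a maximal inequality for the fourth-order double obstacle problem.

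## 1 Introduction

An autonomous vehicle (AV) can damp the waves in a line of human-driven vehicles (HVs) by letting its headway absorb the motion of the vehicle ahead. A common design has the AV minimize its own squared acceleration. This objective involves no model of the drivers behind, who are expected to profit from it nonetheless [2].

Alanqary et al. [1] tested this expectation. In their optimal control problem the HVs follow the Bando–follow-the-leader (Bando-FtL) model, every AV keeps its headway in a corridor, and the cost is the squared $L^2$ norm of all accelerations. They compare it with a *greedy* problem that counts only the AVs. For 20 vehicles behind one recorded leader, they report a loss of 1.4% with one AV and 11.6% with five.

We ask how large the loss can be. The *price of greed* $\rho_M(N,\delta)$ is the worst ratio of the greedy to the optimal platoon cost, with $M$ AVs, $N$ HVs, and speed deviations of the leader and the greedy AVs at most $\delta$. Our platoon starts in uniform flow. Unlike [1], we confine the AVs to a speed window and keep counting the HVs' cost after the control horizon.

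Let $V$ be the optimal velocity function and $\beta$ the follow-the-leader gain. Assume that $V'(h)<\beta/h^2$ on the operating range and that $V''\neq0$ at the nominal headway. For the nonlinear model we prove

$$\rho_1(N,\delta)\asymp\sqrt N+\delta N,\qquad \rho_M(N,\delta)\asymp(\sqrt N+\delta N)^2\quad(M\ge2),$$

uniformly in $M$, $N$ and all $\delta$ strictly within the window. Thus the loss is unbounded even for drivers who never amplify a disturbance, and a second AV squares it. In the worst case, a greedy AV also makes the platoon costlier by a factor of order $\sqrt N+\delta N$ than a human driver in its place would.

For linearized drivers with peak gain $\gamma$ the orders are as follows.

| Drivers | One AV | Two or more AVs |
|---|---|---|
| strictly string stable | $N^{1/2}$ | $N$ |
| marginally string stable | $N^{3/4}$ | $N$ |
| string unstable | $\gamma^{2N}$ | $\gamma^{2N}$ |

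### 1.1 Car-following models and string stability

Gong and Keimer [8] proved that the Bando-FtL model is well posed. Cao, Gong and Keimer [4] treated infinite horizons and convergence behind a leader of constant speed. The number of AVs needed for stability has been studied through transfer functions in [7, 9, 15]. For linear string stable drivers such arguments bound the price of greed by $N+1$. Our results show that this bound is not sharp for one AV, and that it fails at finite amplitude for two.

### 1.2 Selfish control and spline estimates

Egoistic and altruistic AV objectives are compared by simulation in [1, 11, 14]. We know of no earlier worst-case analysis.

A single greedy AV solves a fourth-order obstacle problem. Its linear counterpart is cubic spline interpolation, where the second derivative is an orthogonal projection onto linear splines. Such projections are dominated by the Hardy–Littlewood maximal function; see Ciesielski and Kamont [6], and Passenbrunner and Shadrin [12] for all orders. Theorem 4.3 proves an inequality of this kind for the obstacle problem, at every time scale and against every admissible trajectory. It adapts the classical observation that cubic splines vanishing at their knots grow geometrically [3].

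For the drivers we use the entropy construction of Chen, Levermore and Liu [5], a contour argument of Courant–Lebesgue type, Nash's inequality [10], and an interaction functional in the spirit of Tartar [13].

### 1.3 Outline

Section 2 defines the price of greed. Section 3 estimates the cost of a string of HVs. Section 4 proves the upper bounds, and Section 5 constructs matching instances. Section 6 treats linearized and string unstable drivers.

## 2 Problem Setup

**Assumption 2.1 (Operating range).** Let $\alpha,\beta,l>0$, and let $V\in C^1(\mathbb R_{>0};\mathbb R_{\ge0})$ be bounded and nondecreasing. We fix $0<h_-<\bar h<h_+$ such that $V$ is $C^2$ with $V'>0$ on $[h_-,h_+]$.

We write
$$v_\pm=V(h_\pm),\quad \bar v=V(\bar h),\quad \delta_0=\min\{v_+-\bar v,\ \bar v-v_-\},\quad H=V^{-1},\quad b(h)=\beta/h^2 .$$
The norm of $L^2(\mathbb R)$ is $\|\cdot\|$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the data of Assumption 2.1.

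**Definition 2.2 (Instance and dynamics).** An *instance* consists of

- a partition of $\{1,\dots,M+N\}$ into $M$ AV indices $I_{\rm a}$ and $N$ HV indices $I_{\rm h}$;
- a horizon $T>0$ and distances $0<d_{\rm safe}<d_\circ<d_{\max}$;
- a leader trajectory $x_0\in W^{2,\infty}((0,T))$ with $\dot x_0(0)=\bar v$ and $\dot x_0\ge0$.

Put $v_i=\dot x_i$ and $h_i=x_{i-1}-x_i-l$. For $t\le0$ all vehicles have speed $\bar v$, the HVs have headway $\bar h$, and the AVs have headway $d_\circ$. For $t>0$,
$$\dot v_i=\alpha\big(V(h_i)-v_i\big)+b(h_i)\dot h_i\quad(i\in I_{\rm h}),\qquad \dot v_i=u_i\quad(i\in I_{\rm a}).$$
After time $T$ the leader and the AVs hold their speeds.

Let $y_i(t)=\int_0^t(v_i-\bar v)$ be the displacement from uniform flow. The change of headway is $z_i=y_{i-1}-y_i$. Set $d_-=d_{\rm safe}-d_\circ<0$ and $d_+=d_{\max}-d_\circ>0$.

**Definition 2.3 (Admissible and greedy controls).** A control $u\in L^\infty((0,T);\mathbb R^{M})$ is *admissible* if
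$$d_-\le z_i(t)\le d_+,\qquad v_-\le v_i(t)\le v_+\qquad\forall (t,i)\in[0,T]\times I_{\rm a}.$$
The platoon cost and the greedy cost are
$$J(u)=\sum_{i=1}^{M+N}\|\dot v_i\|^2,\qquad J_{\rm a}(u)=\sum_{i\in I_{\rm a}}\|u_i\|^2 .$$
A *greedy control* minimizes $J_{\rm a}$ among admissible controls.

**Definition 2.4 (Price of greed).** For $0<\delta<\delta_0$, let $\rho_M(N,\delta)$ be the least $\rho\in[1,\infty]$ with the following property. In every instance, if $u^{\rm g}$ is a greedy control under which the speeds of the leader and the AVs stay within $\delta$ of $\bar v$, then $J(u^{\rm g})\le\rho J(u)$ for every admissible $u$.

**Remark 2.5 (Relation to the problem in [1]).** As in the experiments of [1], there are no box constraints on $u$. The speed window replaces the constraint $v_i\ge0$. Counting the HVs' cost after $T$ prevents a control from hiding a wave beyond the horizon. The lower bounds of Section 5 need neither change (Remark 5.3).

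## 3 Traffic Modeling

In this section, vehicles $1,\dots,n$ form a string of HVs behind a vehicle with Lipschitz speed $v_0:\mathbb R\to[v_-,v_+]$. All are in uniform flow for $t\le0$. We compare the cost of the string with the oscillation of its input:
$$\mathcal C_n=\sum_{i=1}^n\|\dot v_i\|^2,\qquad \Omega_L(v_0)=\sum_{k\in\mathbb Z}\big(\operatorname{osc}_{I_k}v_0\big)^2,\qquad I_k=[kL,(k+1)L].$$
The following assumption is in force throughout the section.

**Assumption 3.1 (Subcharacteristic condition).** $V'<b$ on $[h_-,h_+]$.

Equivalently, $W(h)=V(h)+\beta/h$ has negative derivative there. When discussing one driver we drop the index, call the predecessor's speed $v_{\rm in}$, and put $r=V(h)-v$ and $w=v+\beta/h$. Then
$$\dot h=v_{\rm in}-v,\qquad \dot v=\alpha r+b(h)\dot h,\qquad \dot w=\alpha r=\alpha\big(W(h)-w\big).\tag{1}$$

**Lemma 3.2 (Invariant region).** Let $h_-\le h'\le\bar h\le h''\le h_+$. If $V(h')\le v_0\le V(h'')$, then every driver in the string satisfies
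$$V(h')\le v\le V(h''),\qquad W(h'')\le w\le W(h'),\qquad h'\le h\le h''.$$

*Proof.* The first two conditions define a rectangle in the $(v,w)$ plane that contains the initial state. They imply the third, because $\beta/h=w-v$. If $V(h')\le v_{\rm in}\le V(h'')$, the vector field (1) points weakly inward on all four sides. The rectangle is therefore invariant, and we conclude by induction along the string. ∎

For $a\in[v_-,v_+]$ and $\tilde h=W^{-1}(w)$, define
$$S=\int_{\tilde h}^{h}\big(w-W(\xi)\big)\,d\xi+\int_a^{V(h)}(\nu-a)H'(\nu)\,d\nu,\qquad D=\tfrac12\dot h^2+\alpha(\tilde h-h)r .$$
Both integrals are nonnegative. Since $r=W(h)-W(\tilde h)$, the first is $O(r^2)$, and $D\asymp\dot h^2+r^2$.

**Lemma 3.3 (Entropy identity).** Every driver satisfies
$$\tfrac12(v_{\rm in}-a)^2-\tfrac12(v-a)^2=\dot S+D,\tag{2}$$
$$\|\dot v\|^2\asymp\|\dot h\|^2+\|r\|^2.\tag{3}$$
If $v_{\rm in}-\bar v\in L^2$, then
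$$\|v_{\rm in}-\bar v\|^2-\|v-\bar v\|^2=2\int D .\tag{4}$$

*Proof.* Differentiation gives
$$\dot S=-r\dot h+(h-\tilde h)\dot w+(V(h)-a)\dot h=(v-a)\dot h-\alpha(\tilde h-h)r .$$
The left side of (2) equals $(v-a)\dot h+\frac12\dot h^2$, which proves (2).

One inequality in (3) follows from (1). For the other, eliminate $\dot h$ from $\dot r=V'\dot h-\dot v$:
$$\dot r=-\alpha\frac{V'}{b}\,r+\Big(\frac{V'}{b}-1\Big)\dot v .$$
As $c\le V'/b\le C$ and $r(0)=0$, Young's convolution inequality gives $\|r\|\le C\|\dot v\|$. Then (1) gives $\|\dot h\|\le C\|\dot v\|$.

Finally take $a=\bar v$, so that $S(0)=0$. Integrating (2) shows that $v-\bar v$ and $r$ lie in $L^2$. Hence $S$ and $\dot S$ are integrable, so $S(t)\to0$, and (4) follows. ∎

**Lemma 3.4 (Oscillation bounds the cost).** There is a constant $K\ge1$ such that, if $|v_0-\bar v|\le\delta<\delta_0$ and $L=K(\sqrt n+\delta n)$, then
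$$\mathcal C_n\le CL\,\Omega_L(v_0).$$

*Proof.* We localize (2) with a weight that moves at the wave speed. Fix $k\in\mathbb Z$, put $a=v_0(kL)$ and $\tau=H'(\bar v)$, and set
$$\phi_i(t)=\operatorname{sech}\frac{t-kL-i\tau}{L},\qquad E_i=\tfrac12\int\phi_{i+1}(v_i-a)^2 .$$
Since $L\ge1$, we have $|\dot\phi_i|\le\phi_i/L$, $\phi_i\asymp\phi_{i+1}$, and $\phi_i-\tau\dot\phi_i=(1+O(L^{-2}))\phi_{i+1}$.

By Lemma 3.2, $v_i$ and $V(h_i)$ stay within $\delta$ of $\bar v$. Therefore
$$\big|S_i-\tfrac\tau2(v_i-a)^2\big|\le C\big(r_i^2+|r_i||v_i-a|+\delta(v_i-a)^2\big).$$
Multiply (2) by $\phi_i$ and integrate by parts:
$$E_{i-1}\ge(1-CL^{-2})E_i+\int\phi_iD_i-\frac CL\int\phi_i\big(r_i^2+|r_i||v_i-a|+\delta(v_i-a)^2\big).$$
For large $K$, Young's inequality absorbs the terms in $r_i$ and gives
$$E_{i-1}\ge\big(1-C(L^{-2}+\delta L^{-1})\big)E_i+\tfrac12\int\phi_iD_i\ge\Big(1-\frac1{2n}\Big)E_i+\tfrac12\int\phi_iD_i .$$
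Iterating, we get $\sum_{i=1}^n\int\phi_iD_i\le4E_0$.

Now sum over $k$. For each $i$ the weights add up to at least $1/2$, so by (3) the left sides sum to at least $c\,\mathcal C_n$. Let $o_j=\operatorname{osc}_{I_j}v_0$. On $I_{k\pm d}$ we have
$$\phi_1\le Ce^{-d},\qquad (v_0-a)^2\le(d+1)\sum_{|j-k|\le d}o_j^2 .$$
The right sides thus sum to at most $CL\sum_{d\ge0}e^{-d}(d+1)(2d+1)\,\Omega_L(v_0)$. ∎

**Lemma 3.5 (The cost bounds the oscillation).** For every $L\ge1$,
$$\Omega_L(v_0)\le C(1+L/n)\big(\|\dot v_0\|^2+\mathcal C_n\big).$$

*Proof.* Fix $k$, let $I^*=I_{k-1}\cup I_k\cup I_{k+1}$, and put
$$E=\int_{I^*}\Big(\dot v_0^2+\sum_{i=1}^n(\dot h_i^2+r_i^2)\Big).$$
By (3), it suffices to show $(\operatorname{osc}_{I_k}v_0)^2\le C(1+L/n)E$.

We first surround $I_k$ by a contour in the $(t,i)$ plane on which the speed is nearly constant. Let $m=\min\{n,\lfloor L\rfloor\}$. By averaging, choose $t_1\in I_{k-1}$, $t_2\in I_{k+1}$ and $1\le j\le m$ with
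$$\sum_{i=1}^n(\dot h_i^2+r_i^2)\le\frac EL\ \text{ at }t_1\text{ and }t_2,\qquad \int_{I^*}(\dot h_j^2+r_j^2)\le\frac Em .$$
By (1) and Cauchy–Schwarz, $\operatorname{osc}_{I^*}v_j\le C\sqrt{LE/m}$. At $t_1$ and $t_2$ we have $|r_i|\le\sqrt E$ and
$$\sum_{i=1}^j|v_{i-1}-v_i|\le\sqrt{mE/L}\le\sqrt E .$$
Hence one closed interval $A$ of length at most $C\sqrt{(1+L/n)E}$ contains the values of $v_0,\dots,v_j$ and $V(h_1),\dots,V(h_j)$ at $t_1$ and $t_2$, together with all values of $v_j$ on $I^*$.

Let $\Phi=\frac12\operatorname{dist}(\cdot,A)^2$. Its derivative is 1-Lipschitz, so
$$\Phi(v_{i-1})-\Phi(v_i)\le\Phi'(v_i)\dot h_i+\tfrac12\dot h_i^2\le\Phi'(V(h_i))\dot h_i+\dot h_i^2+r_i^2 .$$
For $i\le j$, the first term on the right integrates over $[t_1,t_2]$ to
$$\int_{h_i(t_1)}^{h_i(t_2)}\Phi'(V(\xi))\,d\xi=0,$$
because $V$ is monotone and maps both limits into $A$. Summing over $i\le j$ gives $\int_{t_1}^{t_2}\Phi(v_0)\le E$.

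Since $\Phi(v_0(t_1))=0$ and $(\Phi')^2=2\Phi$, we obtain on $[t_1,t_2]$
$$\Phi(v_0)\le\int_{t_1}^{t_2}|\Phi'(v_0)||\dot v_0|\le\sqrt2\,E .$$
Thus $v_0$ stays within $C\sqrt E$ of $A$ on $I_k$. ∎

The next lemma shows that the time scale in Lemma 3.4 is the right one.

**Lemma 3.6 (Cost of a pulse).** Suppose also that $V''(\bar h)\ne0$. There are constants $s_0,c_0>0$ with the following property. Let $v_0-\bar v$ be supported in $[0,P]$, with
$$0\le v_0-\bar v\le s\le s_0,\qquad \|v_0-\bar v\|^2\ge s^2P/64,\qquad P\le c_0(\sqrt n+sn).$$
Then $\mathcal C_n\ge c\,s^2P$.

*Proof.* Put $p_i=v_i-\bar v$, $q_i=V(h_i)-\bar v$, $\mathcal E_i=\|p_i\|^2$ and $m=\int p_0\le sP$. By Lemma 3.2, $p_i,q_i\in[0,s]$ and $z_i\ge0$. Hence
$$0\le y_i\le y_0\le m,\qquad \int p_i\le m.\tag{5}$$
By (3) and (4), $\mathcal E_i$ is nonincreasing and $\mathcal E_0-\mathcal E_n=2\sum_i\int D_i\asymp\mathcal C_n$. It suffices to prove $\mathcal E_n\le\mathcal E_0/2$.

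*Diffusive decay.* The inequalities $\mathcal E_i\le m\sup p_i$ and $(\sup p_i)^2\le2\|p_i\|\|\dot p_i\|$ give Nash's inequality $\mathcal E_i^3\le4m^4\|\dot p_i\|^2$. Summation yields
$$n\mathcal E_n^3\le Cm^4\mathcal E_0.\tag{6}$$

*Nonlinear decay.* Let $B_i=\frac12\int y_ip_i^2\in[0,m\mathcal E_0/2]$. Using (2) with $a=\bar v$ and integrating by parts,
$$B_{i-1}-B_i=\int y_{i-1}D_i+\int\big(\tfrac12z_ip_i^2-p_{i-1}S_i\big).\tag{7}$$
Substitute $p_i=q_i-r_i$, $p_{i-1}=q_i-r_i+\dot h_i$ and $z_i=H(\bar v+q_i)-\bar h$. The last integrand becomes
$$F(q_i)+O\big(q_i^2(|r_i|+|\dot h_i|)+r_i^2\big),$$
where
$$F(q)=\tfrac12q^2\big(H(\bar v+q)-\bar h\big)-q\int_0^q\nu H'(\bar v+\nu)\,d\nu=-\tfrac1{12}H''(\bar v)q^4+o(q^4).$$
Since $H''(\bar v)\ne0$, for small $s_0$ the function $F$ has one sign on $(0,s_0]$ and $|F(q)|\ge cq^4$ there. Sum (7) over $i$ and absorb the error by Young's inequality. This gives
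$$\sum_{i=1}^n\int q_i^4\le C(m+1)\mathcal E_0 .$$
The same bound holds for $p_i$, because $p_i^4\le8q_i^4+Cr_i^2$. Hölder's inequality gives $\mathcal E_i^3\le m^2\int p_i^4$, and hence
$$n\mathcal E_n^3\le Cm^2(m+1)\mathcal E_0.\tag{8}$$

Use (6) if $m\le1$ and (8) otherwise. Then
$$\Big(\frac{\mathcal E_n}{\mathcal E_0}\Big)^3\le\frac{C\min\{m^4,m^3\}}{n\,\mathcal E_0^2}\le C\min\Big\{\frac{P^2}{n},\frac{P}{sn}\Big\},$$
which is at most $1/8$ for small $c_0$. ∎

## 4 Analysis of the Greedy Control Problem

### 4.1 A maximal inequality for one autonomous vehicle

Let $M=1$, so that the motion of the AV's predecessor does not depend on the control. Let $g$ be the AV's displacement under a greedy control whose speed stays strictly inside the window. Let $y$ be its displacement under any admissible control, and put $e=g-y$. This subsection uses no property of the drivers, and it also applies when there is no speed window.

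**Lemma 4.1 (Optimality conditions).** The function $\ddot g$ is continuous on $[0,T]$, and the following hold.

1. It is concave on every interval where $e>0$ and convex on every interval where $e<0$.
2. The endpoint $0$ is *clamped*: $e(0)=\dot e(0)=0$.
3. The endpoint $T$ is *free*: $\ddot g(T)=0$, and if $e$ has no zero in $(t,T]$, then $e\ddot g\le0$ there.

*Proof.* Let $Z_\pm\subset[0,T]$ be the sets where the greedy change of headway equals $d_\pm$. They are compact, disjoint, and do not contain $0$.

If $0\le\varphi\in C_c^\infty((0,\infty)\setminus Z_+)$, then $g-\varepsilon\varphi$ is admissible on $[0,T]$ for small $\varepsilon>0$. As $\ddot g=0$ after $T$, minimality gives $\int_0^\infty\ddot g\,\ddot\varphi\le0$. So $\ddot g$ is concave on each component of $(0,\infty)\setminus Z_+$. Likewise it is convex on each component of $(0,\infty)\setminus Z_-$. Hence it is continuous on $(0,\infty)$, affine near $0$, and zero at $T$.

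Admissibility of $y$ gives $e\le0$ on $Z_+$ and $e\ge0$ on $Z_-$, which proves item 1. Item 2 is the initial condition. If $e>0$ on $(t,T]$, then $\ddot g$ is concave on $(t,\infty)$ and vanishes on $[T,\infty)$, so it is nonpositive. The case $e<0$ is symmetric. ∎

**Lemma 4.2 (Speed and acceleration are not both large).** Let $t_0\in[0,T]$, $a\in\mathbb R$ and $\lambda,R>0$. Suppose that
$$|\dot y(t)-a|\le\lambda\big(R+|t-t_0|\big)\qquad\forall t\in[0,T].$$
Then $|\dot g(t_0)-a|<12\lambda R$ or $|\ddot g(t_0)|<12\lambda$.

*Proof.* We use only the continuity of $\ddot g$, item 1 of Lemma 4.1, and the fact that each endpoint is clamped or free. These properties survive time reversal, multiplication of $g$ and $y$ by a nonzero constant, and subtraction of a common linear function. Assume therefore $a=0$ and $\lambda=1$, and put $\mu(t)=R+|t-t_0|$.

*Step 1.* Call $t$ *bad* if, for some sign $\sigma$,
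$$\sigma e(t)\ge0,\qquad\sigma\dot g(t)\ge3\mu(t),\qquad\sigma\ddot g(t)\ge12 .$$
We claim that no point is bad. Otherwise let $t$ be the largest bad point, say with $\sigma=1$. Since $\dot e(t)>0$ and $\ddot g(t)>0$, it is not an endpoint, and $e>0$ immediately after $t$. By the endpoint conditions, $e$ has a first zero $t'=t+\theta$ in $(t,T]$.

Every continuous concave $\psi$ on $[0,1]$ satisfies
$$\psi(0)\le\int_0^1(4-6\xi)\psi(\xi)\,d\xi,\qquad\psi(1)\le\int_0^1(6\xi-2)\psi(\xi)\,d\xi .$$
Indeed, the first is an equality for affine functions, and $\psi$ minus its affine interpolant at $0$ and $2/3$ has the sign of $4-6\xi$. The second follows by reflection.

Let $m$ be the mean of $\dot g$ on $[t,t']$. Apply these inequalities to $\ddot g(t+\theta\xi)$ and integrate by parts:
$$\theta\ddot g(t)\le6m-4\dot g(t)-2\dot g(t'),\qquad\theta\ddot g(t')\le2\dot g(t)+4\dot g(t')-6m .$$
Since $e(t)\ge0=e(t')$, the number $m$ is at most the mean of $\dot y$, so $m\le\mu(t)+\theta$. Consequently
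$$\dot g(t')\le3m-2\dot g(t)-\tfrac\theta2\ddot g(t)\le-3(\mu(t)+\theta)\le-3\mu(t'),$$
$$\theta\ddot g(t')\le6m-6\dot g(t)-2\theta\ddot g(t)\le-18\theta .$$
So $t'$ is bad with $\sigma=-1$, a contradiction. By time reversal, there is also no point at which
$$e\ge0,\qquad\dot g\le-3\mu,\qquad\ddot g\ge12.\tag{9}$$

*Step 2.* Suppose that the lemma fails. By symmetry we may assume $\ddot g(t_0)\ge12$ and $\dot g(t_0)\ge12R$. Step 1 forces $e(t_0)<0$. Let $[t_1,t_2]$ be the closure of the component of $\{e<0\}$ containing $t_0$. On it $\ddot g$ is convex. Each of $t_1,t_2$ is a zero of $e$ or a free endpoint.

If $\ddot g\ge12$ on $[t_0,t_2]$, then $t_2$ is not free. So $e(t_2)=0$ and $\dot g(t_2)\ge12\mu(t_2)$, which makes $t_2$ bad. Hence $\ddot g$ drops below $12$ somewhere in $(t_0,t_2]$. By convexity it is then decreasing, and at least $12$, on $[t_1,t_0]$. In particular $t_1$ is not free, so $e(t_1)=0$.

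Put $\theta=t_0-t_1>0$. Since (9) is impossible, $\dot g(t_1)>-3(R+\theta)$. Thus $\dot g(t_0)>9\theta-3R$. Together with $\dot g(t_0)\ge12R$, this gives
$$\dot g(t_0)\ge\tfrac59\cdot12R+\tfrac49(9\theta-3R)\ge5R+4\theta .$$
The function $\dot g$ is concave on $[t_1,t_0]$, so its mean there is at least
$$\tfrac12\big(\dot g(t_1)+\dot g(t_0)\big)>R+\theta/2 .$$
The mean of $\dot y$ is at most $R+\theta/2$. Hence $e(t_0)>0$, a contradiction. ∎

**Theorem 4.3 (One greedy AV is smooth at every scale).** With $g$ and $y$ as above, every compact interval $I\subset\mathbb R$ satisfies
$$\operatorname{osc}_I\dot g\le36\,|I|\sup_{I'\supset I}\frac{\operatorname{osc}_{I'}\dot y}{|I'|},\tag{10}$$
where $I'$ ranges over compact intervals. Consequently, with an absolute constant $C$,
$$\Omega_L(\dot g)\le C\,\Omega_L(\dot y)\qquad\forall L>0 .$$

*Proof.* Let $R=|I|>0$, let $\lambda$ exceed the supremum, and let $a$ be a value of $\dot y$ on $I$. The hypothesis of Lemma 4.2 holds at every $t_0\in I\cap[0,T]$, and $\ddot g=0$ outside $[0,T]$. So on $I$ we have $|\ddot g|\le12\lambda$ wherever $|\dot g-a|\ge12\lambda R$. Thus $\dot g-a$ is the sum of its truncation at $\pm12\lambda R$ and a $12\lambda$-Lipschitz function. This proves (10).

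An interval $I'\supset I_k$ is covered by at most $3|I'|/L$ consecutive intervals $I_j$, one of which is $I_k$. By (10), $\operatorname{osc}_{I_k}\dot g$ is at most $108$ times the uncentered Hardy–Littlewood maximal function of the sequence $(\operatorname{osc}_{I_j}\dot y)_j$ at $k$. The maximal operator is bounded on $\ell^2(\mathbb Z)$. ∎

**Remark 4.4 (The amplitude of one greedy AV).** Suppose that the predecessor's speed stays within $\delta'<\delta_0/12$ of $\bar v$. Without the speed window the greedy problem is strictly convex and has a unique $L^2$ minimizer, which is bounded by the proof of Lemma 4.1. Apply Lemma 4.2 with $y$ equal to the predecessor's displacement, $a=0$, $\lambda R=\delta'$ and $\lambda\to0$. It gives $\ddot g=0$ wherever $|\dot g|\ge12\delta'$, so $|\dot g|\le12\delta'$. Hence, for one AV under Assumption 3.1, the amplitude condition in Definition 2.4 holds whenever the leader stays within $\delta/12$ of $\bar v$.

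### 4.2 Upper bounds on the price of greed

**Theorem 4.5 (Upper bounds).** Under Assumptions 2.1 and 3.1, for all $M,N\ge1$ and $0<\delta<\delta_0$,
$$\rho_1(N,\delta)\le C(\sqrt N+\delta N),\qquad\rho_M(N,\delta)\le C(\sqrt N+\delta N)^2 .$$

*Proof.* The HVs ahead of the first AV have a cost that does not depend on the control, so we may ignore them. Every other HV belongs to a string of length $n\le N$ directly behind an AV. Let $g$ be the greedy displacement of that AV and $L=K(\sqrt n+\delta n)$. By Lemma 3.4, the string costs at most $CL\,\Omega_L(\dot g)$.

Cauchy–Schwarz gives $\Omega_L(\dot g)\le L\|\ddot g\|^2$. Summing over the AVs and using $J_{\rm a}(u^{\rm g})\le J_{\rm a}(u)\le J(u)$ proves the second bound.

If $M=1$, let $y$ be the AV's displacement under $u$. Since $L\le Cn$, Theorem 4.3 and Lemma 3.5 give
$$\Omega_L(\dot g)\le C\,\Omega_L(\dot y)\le CJ(u).$$
Together with $\|\ddot g\|^2\le J(u)$, this proves the first bound. ∎

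## 5 Worst-Case Instances

In all our examples the first $k\in\{1,2\}$ vehicles are AVs and the $N$ HVs come next. Any remaining AVs drive at the tail with zero control. We prescribe the greedy motion and then build a leader for it.

**Lemma 5.1 (Verification).** Consider an admissible control of this form with displacements $g_1,\dots,g_k$ and changes of headway $z_i$. Suppose that each $\Sigma_i=g_i+\dots+g_k$ is $C^2$ and piecewise cubic on $[0,\infty)$, with finitely many knots. Suppose that $z_i=d_+$ wherever $\Sigma_i'''$ jumps upward, and $z_i=d_-$ wherever it jumps downward. Then this control is the unique greedy control.

*Proof.* Call the control $u$, and let $\tilde u$ be admissible with displacements $\tilde y_i$ and changes of headway $\tilde z_i$. Then $e_j=\tilde y_j-g_j=\sum_{i\le j}(z_i-\tilde z_i)$. Writing $[\,\cdot\,]$ for jumps, two integrations by parts give
$$\sum_{j\le k}\int_0^\infty\ddot g_j\ddot e_j=\sum_{i\le k}\ \sum_{0<t\le T}[\Sigma_i'''](t)\,\big(z_i(t)-\tilde z_i(t)\big)\ge0 .$$
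Hence $J_{\rm a}(\tilde u)\ge J_{\rm a}(u)+\|\tilde u-u\|^2$. ∎

For $P\ge4$ define $Q_P$ on $[0,\infty)$ by
$$Q_P(0)=0,\qquad\dot Q_P(t)=(1-t/P)_+^2-(1-t)_+^2 .$$
Then $\dot Q_P(0)=0$, $0\le\dot Q_P\le1$, and $Q_P=(P-1)/3$ on $[P,\infty)$. Since $\dot Q_P\ge1/4$ on $[P/4,P/2]$, we have $\|\dot Q_P\|^2\ge P/64$. The third derivative jumps by $2$ at $t=1$ and by $-2/P^2$ at $t=P$.

### 5.1 Instance I: one autonomous vehicle

Fix $\chi\in C_c^\infty((0,2);[0,1])$ with $\chi(1)=1$. For $s>0$ and $T\ge P$ set
$$y_0=s\chi\,(1+Q_P),\qquad g_1=sQ_P,\qquad[d_-,d_+]=\big[-s(P-1)/3,\ s\big].$$
The change of headway $z_1=s\big(\chi-(1-\chi)Q_P\big)$ lies in the corridor. It equals $d_+$ at $t=1$ and $d_-$ at $t=P$, as Lemma 5.1 requires.

The competing control copies the leader, so that $y_1=y_0$. This function is supported in $[0,2]$, and it and its first two derivatives are $O(s)$ uniformly in $P$. The greedy AV thus stretches a short disturbance into a pulse of length $P$.

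### 5.2 Instance II: two or more autonomous vehicles

Here the second AV could shield the drivers completely. The greedy control makes it move in order to spare the first AV some effort. We construct the instance with corridor $[-1,1]$ and $T=5$, and then rescale it.

Let $\Theta$ be the distribution function of the sum of three independent uniform variables on $[0,1/6]$. It is $C^2$ and piecewise cubic, equals $36t^3$ on $[0,1/6]$, and equals $1$ for $t\ge1/2$. Put
$$\zeta(t)=\Theta(|t-4|)-\Theta(|t-1|).$$
Then $|\zeta|\le1$, $\zeta(4)=-1$, and $\zeta(t)=1$ exactly at $t=1$.

Let $U=(11/12,13/12)$, and choose $\eta\in C_c^\infty(U;[0,1])$ equal to $1$ near $t=1$. Fix $\kappa\in(0,1/3]$ so small that $\zeta\le1-\kappa$ wherever $\eta<1$. Set
$$g_2=\kappa Q_4,\qquad g_1=g_2+\zeta .$$
Then $z_2=\zeta$ meets the condition of Lemma 5.1 for $\Sigma_2=g_2$.

The function $\Sigma_1=\zeta+2\kappa Q_4$ has finitely many knots, all in $[1/2,9/2]$. Its only knot in the closure of $U$ is $t=1$, where the jump is $4\kappa-432<0$. We can therefore choose $z_1\in C_c^\infty((0,5);[-1,1])$ that equals the sign of the jump at every knot and equals $-1$ on $U$. The leader is $y_0=g_1+z_1$.

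The competing control is given by
$$y_1=g_1-\eta g_2,\qquad y_2=0 .$$
Its changes of headway are $z_1+\kappa\eta Q_4$ and $\zeta+\kappa(1-\eta)Q_4$. Both lie in $[-1,1]$, because $0\le Q_4\le1$.

Finally, replace every displacement $Y(t)$ by $sR\,Y(t/R)$, the corridor by $[-sR,sR]$, and the horizon by $5R$. The speed deviations of the leader and the AVs are then $O(s)$. The competitor leaves the HVs undisturbed, so its platoon cost is at most $Cs^2/R$.

### 5.3 Matching lower bounds

**Theorem 5.2 (The price of greed).** Let Assumptions 2.1 and 3.1 hold, and let $V''(\bar h)\ne0$. For all $N\ge1$, $M\ge2$ and $0<\delta<\delta_0$,
$$\rho_1(N,\delta)\asymp\sqrt N+\delta N,\qquad\rho_M(N,\delta)\asymp(\sqrt N+\delta N)^2 .$$

*Proof.* The upper bounds are Theorem 4.5. For the lower bounds take $s=c\delta$, with $c$ so small that $s\le s_0$ and all leader and AV speeds in both instances stay within $\delta$ of $\bar v$.

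For one AV let $P=c_0(\sqrt N+sN)$. If $P<4$, the claim follows from $\rho_1\ge1$. Otherwise use Instance I. By Lemmas 5.1 and 3.6, $J(u^{\rm g})\ge cs^2P$. By (3) and (4), the competitor costs at most $\|\ddot y_0\|^2+C\|\dot y_0\|^2\le Cs^2$. The ratio is at least $cP$.

For $M\ge2$ use Instance II with $4R=c_0(\sqrt N+\kappa sN)$. By (5), the last HV's displacement lies in $[0,\kappa sR]$, so zero control is admissible for the AVs at the tail. Thus Lemma 5.1 applies. The HVs receive the pulse $\kappa s\,\dot Q_4(t/R)$, and Lemma 3.6 gives $J(u^{\rm g})\ge cs^2R$. The ratio is at least $cR^2$. ∎

**Remark 5.3 (Scope of the examples).** The following hold under the assumptions of Theorem 5.2.

- Both instances remain admissible for every larger $T$, and Lemma 5.1 does not use the speed window. Letting $T\to\infty$, the lower bounds also hold with the constraint $v_i\ge0$ and the cost cut off at $T$, as in [1].
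- If the AV in Instance I is replaced by an HV, the platoon costs at most $Cs^2$, by (3) and (4). The greedy AV is therefore worse than a human driver by a factor of at least $cP$.
- The corridors above widen with $N$. For a prescribed width $d$, take $P$ and $R$ of order $\sqrt N$ and $s$ of order $d/\sqrt N$. For large $N$ the ratios are still at least $c\sqrt N$ and $cN$.

## 6 Linearized and String Unstable Drivers

We now drop Assumption 3.1. The *linearized model* replaces $V$ by its tangent at $\bar h$ and $b(h)$ by $\bar b=b(\bar h)$. Let $\rho^{\rm lin}_M(N)$ be its price of greed, with no speed window and no restriction on speeds or amplitudes.

With $\bar a=\alpha V'(\bar h)$, a driver has the frequency response
$$G(\omega)=\frac{\bar a+\mathrm i\bar b\omega}{\bar a-\omega^2+\mathrm i(\alpha+\bar b)\omega},\qquad |G(\omega)|^{-2}=1+\frac{\omega^2(\omega^2+\Delta)}{\bar a^2+\bar b^2\omega^2}.$$
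Here $\Delta=\alpha^2+2\alpha\bar b-2\bar a$ is the usual string stability discriminant [7, 9]. The peak gain $\gamma=\max|G|$ equals $1$ if $\Delta\ge0$ and exceeds $1$ if $\Delta<0$.

**Theorem 6.1 (All linear regimes).** Under Assumption 2.1, for all $N\ge1$:

1. $\rho_1^{\rm lin}(N)\asymp N^{1/2}$ if $\Delta>0$, and $\rho_1^{\rm lin}(N)\asymp N^{3/4}$ if $\Delta=0$.
2. $\rho_M^{\rm lin}(N)\asymp N$ if $\Delta\ge0$ and $M\ge2$.
3. $\rho_M^{\rm lin}(N)\asymp\gamma^{2N}$ if $\Delta<0$ and $M\ge1$.

*Proof.* An AV with acceleration $u$ and speed $v$, together with a string of $n$ HVs behind it, costs
$$\frac1{2\pi}\int\Gamma_n|\hat u|^2\,d\omega,\qquad\Gamma_n=\sum_{j=0}^n|G|^{2j}.$$
Hence $\rho_M^{\rm lin}(N)\le\sum_{j\le N}\gamma^{2j}$, which gives the upper bounds in items 2 and 3.

*Upper bounds in item 1.* Put $\nu=1$ if $\Delta>0$ and $\nu=2$ if $\Delta=0$. Then $1-|G|^2\asymp\min\{1,\omega^{2\nu}\}$, so
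$$\Gamma_n\asymp1+\min\{n,\omega^{-2\nu}\}.\tag{11}$$
Moreover $L^{-1}\int_0^L|e^{\mathrm i\omega\theta}-1|^2d\theta\asymp\min\{1,L^2\omega^2\}$. Plancherel's theorem gives
$$\int\min\{L^2,\omega^{-2}\}|\hat u|^2\,d\omega\asymp\frac1L\int_0^L\|v(\cdot+\theta)-v\|^2d\theta\le4L\,\Omega_L(v).\tag{12}$$
With $L=n^{1/(2\nu)}$, the cost is therefore at most $C\|u\|^2+CL^{2\nu-1}\Omega_L(v)$.

The proofs of (3) and Lemma 3.5 use only the first two equations in (1) and positive upper and lower bounds on $V'$ and $b$. They thus apply to the linearized model. With Theorem 4.3 we obtain, as before, a ratio of at most $CL^{2\nu-1}\le CN^{1-1/(2\nu)}$.

*Lower bounds in items 1 and 2.* Let $p\ge0$ be a speed pulse supported in $[0,P]$, with $\int p\ge cP$ and $P\ge N^{1/(2\nu)}$. For $|\omega|\le1/P$ we have $|\hat p|\ge\frac12\int p$ and $\Gamma_N\ge cN$. The pulse therefore costs at least $cN/P$.

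For item 1 use Instance I with $s=1$ and $P=4N^{1/(2\nu)}$. By (11), the competitor costs at most $C\int(1+\omega^4)|\hat y_0|^2\le C$.

For item 2 use Instance II with $s=1$ and $R=\sqrt N$. Since $|G|\le1$ and $\|\dot Q_4\|\le1$, the last HV's displacement on $[0,5R]$ is at most $\sqrt{5R}\cdot\kappa\sqrt R\le R$ in absolute value. So zero control is admissible at the tail. The greedy control has platoon cost at least $cN/R$, against $C/R$ for the competitor.

*Lower bound in item 3.* Choose $\omega_*>0$ with $|G(\omega_*)|=\gamma$, and an odd $j$ with $|G(j\omega_*)|<1$. Put $P=\pi/\omega_*$ and, for a large integer $m$, $T=(2m+\frac52)P$.

On $[0,T]$ let $g$ agree with the even $2P$-periodic function that equals $3(t/P)^2-2(t/P)^3$ on $[0,P]$. Continue it affinely after $T$. It is $C^2$ on $[0,\infty)$. Its third derivative jumps upward at $T$ and at the odd multiples of $P$ in $(0,T)$, and downward at the even ones.

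Choose a smooth $\zeta$ with $|\zeta|\le1$ that vanishes near $0$, equals $-\cos\omega_*t$ on $[P,(2m+2)P]$, and satisfies $\zeta(T)=1$. Take the corridor $[-s,s]$ and the leader $y_0=\varepsilon g+s\zeta$. Define
$$y=\tfrac12(1-\cos j\omega_*t)\ \text{ on }[2P,(2m+2)P],\qquad y=g\ \text{ elsewhere}.$$
The functions $g$ and $y$ agree to first order at all multiples of $P$, so $|g-y|\le C(1-|\zeta|)$. For $\varepsilon$ small in terms of $s$, $m$ and $N$, both $\varepsilon g$ and $\varepsilon y$ are therefore admissible for the first AV, with zero control at the tail. By Lemma 5.1, $\varepsilon g$ is greedy.

Each linearized driver is exponentially stable, so for fixed $N$ the transients are bounded in $L^2$ uniformly in $m$. Let $\hat g_k$ be the Fourier coefficients of the periodic function underlying $g$. Then $\hat g_1\ne0$, because its second derivative is a triangular wave. After division by $2mP\varepsilon^2$, the two platoon costs converge as $m\to\infty$ to
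$$\sum_k\Gamma_N(k\omega_*)(k\omega_*)^4|\hat g_k|^2\ge c\gamma^{2N}\qquad\text{and}\qquad\tfrac18(j\omega_*)^4\,\Gamma_N(j\omega_*)\le C .$$
Choosing first $m$ large and then $\varepsilon$ small completes the proof. ∎

In the last example the competitor accelerates more than the greedy AV, but at a frequency that the drivers damp. The effect persists in the nonlinear model.

**Corollary 6.2 (Nonlinear string unstable drivers).** Let Assumption 2.1 hold and $\Delta<0$. Then $\rho_M(N,\delta)\ge c\gamma^{2N}$ for all $M,N\ge1$ and $0<\delta<\delta_0$. If $\delta$ is small enough in terms of $N$, then also $\rho_M(N,\delta)\le C\gamma^{2N}$.

*Proof.* A driver's equilibrium is exponentially stable. So if $|v_{\rm in}-\bar v|\le\varepsilon$ is small, the state $(h,v)$ stays within $C\varepsilon$ of it. By (1),
$$\frac d{dt}\begin{pmatrix}\dot h\\ r\end{pmatrix}=\begin{pmatrix}-b(h)&-\alpha\\ V'(h)-b(h)&-\alpha\end{pmatrix}\begin{pmatrix}\dot h\\ r\end{pmatrix}+\begin{pmatrix}\dot v_{\rm in}\\0\end{pmatrix}.$$
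This matrix is uniformly within $C\varepsilon$ of a constant Hurwitz matrix. Hence $\dot v=\alpha r+b\dot h$ differs in $L^2$ from the linearized response by at most $C\varepsilon\|\dot v_{\rm in}\|$.

For $\delta$ small in terms of $N$, each driver thus has gain at most $\gamma(1+1/N)$, which gives the upper bound. For the lower bound use the last example in the proof of Theorem 6.1, with $s\sup|\dot\zeta|<\delta$. As $\varepsilon\to0$, the nonlinear cost ratio tends to the linear one. ∎

**Remark 6.3 (An objective without driver parameters).** Consider the linearized model with $\Delta>0$. For each AV directly followed by a string of $n_i\ge1$ HVs, add to the greedy cost the term
$$\frac1{\sqrt{n_i}}\int_0^{\sqrt{n_i}}\|v_i(\cdot+\theta)-v_i\|^2\,d\theta .$$
By (11) and (12), the result is comparable to the part of $J$ that depends on the control. Its minimizers therefore lose only a constant factor, for every $M$ and $N$.

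## 7 Conclusion

The small loss of greedy control observed in [1] does not hold in the worst case. Under the assumptions of Theorem 5.2, the loss is governed by the time scale $\sqrt N+\delta N$, the duration of pulses that the drivers can still dissipate. One greedy AV loses at most one power of this scale, because its speed oscillation is minimal up to a constant at every time scale. Two greedy AVs can lose two powers.

Several cases remain open. We have no finite-amplitude upper bound for string stable drivers who violate Assumption 3.1, and our upper bounds do not address the cost cut off at $T$. For a corridor of fixed width and fixed $\delta$, the nonlinear bounds do not match. Finally, the squared lower bound uses two adjacent AVs, and we do not know the worst case for evenly spaced ones.
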